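# The Sample Complexity of Stochastic Composite Nonconvex Optimization as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-adaptive conditional gradient methods come with bounds such as $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ and $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$. The term $\epsilon^{-2}$ that survives as $\sigma\to0$ looks purely computational, because one noiseless sample determines the gradient everywhere. We show that it is also a cost in data, and we determine that cost up to absolute constants. Suppose that the expected loss is $L$-smooth, each sampled loss is $\kappa L$-smooth, and the feasible set has diameter $D$. For $0<\sigma D\le\epsilon\le LD^2$, the dimension-free number of samples needed to reach Frank-Wolfe gap $\epsilon$ is

$$\Theta\Big(1+\frac{L^2D^4}{\epsilon^2}\cdot\frac{\log(2\kappa)}{\log(2\kappa\epsilon/(\sigma D))}\Big).$$

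The lower bound holds for sub-Gaussian noise and for estimators that see each sampled function in full and have unlimited computation. A conditional gradient method that recycles its samples attains it. Under average or mean-squared smoothness, the sample complexity is therefore discontinuous at zero noise: it is $1$ at $\sigma=0$ and $\Omega(\epsilon^{-2})$ for every $\sigma>0$. Under individual smoothness, small noise saves exactly a logarithmic factor. The same law holds for the gradient norm in unconstrained problems.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X}\ F(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\xi[f(x;\xi)].\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is convex and compact, $h$ is convex, and $f$ is smooth but need not be convex. The sampled gradients have variance at most $\sigma^2$. We count the number of independent samples $\xi$ needed to find an $\epsilon$-stationary point.

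**Motivation.** Yuan (2026) proposes adaptive conditional gradient methods for (1). The reported bounds are $\tilde{\mathcal O}(\sigma^2\epsilon^{-4}+\epsilon^{-2})$ iterations when $f$ is smooth (*average smoothness*) and $\tilde{\mathcal O}(\sigma\epsilon^{-3}+\epsilon^{-2})$ iterations when every sample is smooth (*individual smoothness*). The emphasis of that work is that both bounds approach the deterministic rate as $\sigma\to0$.

Each iteration of these methods draws fresh data, so they still use about $\epsilon^{-2}$ samples in the limit. At $\sigma=0$, one sample is enough. It is natural to expect that a few samples, reused many times, are enough once the noise is far below the target accuracy. For convex losses this is true (Foster et al., 2019). We show that it fails for nonconvex losses, and we determine how much reuse is possible.

**Contributions.** Let $\kappa\in[1,\infty]$ be the ratio of the smoothness constant of the samples to that of $f$. Define the *reuse factor*

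$$R:=1+\frac{\log(\epsilon/(\sigma D))}{\log(2\kappa)},\qquad R:=1\ \text{ if }\kappa=\infty.\tag{2}$$

**(a) A tight law for small noise.** For $0<\sigma D\le\epsilon\le LD^2$, the sample complexity is $\Theta(1+L^2D^4/(\epsilon^2R))$ (Theorem 8). Thus a sample can support about $R$ descent steps, and no estimator can extract more from it. Theorem 9 gives the unconstrained counterpart.

**(b) A discontinuity at zero noise.** Under average smoothness, $\Omega(L^2D^4/\epsilon^2)$ samples are necessary for every $\sigma>0$. The constant does not depend on $\sigma$.

**(c) A separation between smoothness assumptions.** Statement (b) remains true under mean-squared smoothness. Under individual smoothness the complexity does fall to a constant, but only when $\sigma$ is exponentially small in $\epsilon^{-2}$.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 states the upper bound, builds the hard instance, and states the main theorems. Section 6 concludes. All proofs are in the appendix.

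## 2 Related Work

**Expectation Minimization.** The rates $\epsilon^{-4}$ and $\epsilon^{-3}$ are due to Ghadimi and Lan (2013) and Fang et al. (2018). Projection-free counterparts were given by Reddi et al. (2016) and Yurtsever et al. (2019). Yuan (2026) and Jiang et al. (2026) study adaptation to the noise. All of these guarantees keep a term of order at least $\epsilon^{-2}$ as $\sigma\to0$.

**Query Lower Bounds.** Carmon et al. (2020) prove that $\Omega(\epsilon^{-2})$ exact gradient queries are necessary. Arjevani et al. (2023) treat stochastic gradients, in a dimension that grows with the number of queries per sample. Buzaglo and Kornowski (2026) treat the Frank-Wolfe gap for zero-respecting methods, and Chen et al. (2026) allow samples to be reused. Peng et al. (2026) show that individual and mean-squared smoothness give the same query complexity for nonconvex finite sums. These results charge for each evaluation, so they do not limit an estimator that reads a whole sampled function at once.

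**Sample Complexity.** We use the global oracle model of Foster et al. (2019), which is the closest earlier work. For unconstrained problems with convex losses, they show that $\mathcal O(1+\sigma^2\epsilon^{-2}\log^3(L\|x_0-x_*\|/\epsilon))$ samples give expected gradient norm $\epsilon$. They also prove a lower bound of $\Omega(\sigma^2/\epsilon^2)$, which is only a constant in our regime. We know of no earlier growing lower bound for $\sigma\ll\epsilon$ in this model.

**Adaptive Data Analysis.** Reusing data for adaptively chosen queries is known to be costly (Hardt and Ullman, 2014; Steinke and Ullman, 2015), including for gradient queries (Livni, 2022). The classical attacks use an analyst who knows more than the mechanism, as Elder (2016) discusses. Our estimator sees the response of each sample to every possible query in advance.

**Techniques We Build On.** Our algorithm combines conditional gradient sliding (Lan and Zhou, 2016; Qu et al., 2018) with repeated use of a batch, as in data echoing (Agarwal et al., 2020). The lower bound borrows four ideas:

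- a chain with forces of one sign (Carmon et al., 2020);
- confining the noise to the front of the chain (Arjevani et al., 2023);
- using so many decoy coordinates that some survive every sample (Shalev-Shwartz et al., 2009; Feldman, 2016);
- the energy of threshold dynamics (Esedoğlu and Otto, 2015).

The new ingredient is a sample-dependent wiring of the chain. It is almost invisible at each fixed point, yet it obeys a conservation law that limits what any collection of samples reveals.

## 3 Assumptions and Preliminaries

**Assumptions.** The dimension $d$ is finite but unrestricted.

**Assumption 1 (Feasible Set).** The set $\mathcal X$ is nonempty, compact and convex, with diameter at most $D$. The function $h$ is closed, convex and finite on $\mathcal X$.

**Assumption 2 (Losses).** Each $f(\cdot;\xi)$ is continuously differentiable, and the following hold on $\mathcal X$.

(a) For every $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

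(b) The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.

(c) Almost surely, $f(\cdot;\xi)$ is $\kappa L$-smooth. This condition is void if $\kappa=\infty$.

Individual smoothness is the case $\kappa=1$, and average smoothness is the case $\kappa=\infty$. Our hard instances are also mean-squared smooth and have sub-Gaussian noise:

$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2,\qquad \mathbb E\exp\Big(\frac{\|\nabla f(x;\xi)-\nabla f(x)\|^2}{\sigma^2}\Big)\le e.\tag{3}$$

By Jensen's inequality, (3) implies (b) and the variance bound in (a).

**Stationarity Measure.** We use the generalized Frank-Wolfe gap

$$\mathcal G(x):=\max_{v\in\mathcal X}\{\langle\nabla f(x),x-v\rangle+h(x)-h(v)\}.$$

A linear minimization oracle (LMO) returns a minimizer of $\langle g,\cdot\rangle+h$ over $\mathcal X$ for any given $g$.

**Sample Complexity.** An *estimator* knows $\mathcal X$, $h$ and all the parameters. It receives the complete functions $f(\cdot;\xi_1),\dots,f(\cdot;\xi_n)$ for independent samples. It then returns a point $\hat x\in\mathcal X$ by an arbitrary, possibly randomized, rule. Let $n_*(\epsilon)$ be the least $n\ge1$ for which some estimator guarantees $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ on all instances satisfying Assumptions 1 and 2.

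If $\sigma=0$, then $n_*(\epsilon)=1$. Indeed, the sampled and true gradients agree almost surely on a countable dense set, and hence everywhere.

## 4 The Proposed Algorithm

The algorithm keeps each batch for $q$ consecutive steps. Its analysis compares the iterates with a noise-free trajectory, so each step must depend stably on the gradient. An LMO answer can be discontinuous in the gradient. We therefore use the LMO to compute proximal steps.

> **Algorithm 1: Recycled Conditional Gradient Sliding**
>
> **Input:** $x_0\in\mathcal X$, block length $q$, batch size $b$, horizon $T$. Set $\omega=\sigma/\sqrt b$ and $\eta=\omega^2/L$.
>
> **For** $t=0,\dots,T$:
>
> **S1)** If $q$ divides $t$, draw a fresh batch of $b$ samples. Let $g_t$ be the average gradient of the current batch at $x_t$.
>
> **S2)** Run the conditional gradient method on $y\mapsto\langle g_t,y\rangle+h(y)+\frac L2\|y-x_t\|^2$ until it finds $x_{t+1}\in\mathcal X$ with
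> $$\langle g_t+L(x_{t+1}-x_t),\,x_{t+1}-v\rangle+h(x_{t+1})-h(v)\le\eta\quad\text{for all }v\in\mathcal X.\tag{4}$$
>
> **Output:** a point $\hat x$ chosen uniformly from $x_2,\dots,x_{T+1}$.

Step S2 uses no samples. It ends after $\mathcal O(1+LD^2/\eta)$ LMO calls by the duality gap bound of Jaggi (2013), whose proof applies unchanged to the composite LMO.

## 5 Sample Complexity

**Notation.** Let $s_t:=\|g_t-\nabla f(x_t)\|$ and $\delta_t:=L\|x_{t+1}-x_t\|$. The letter $C$ denotes an absolute constant that may change from line to line.

### 5.1 Analysis of Algorithm 1

The first lemma describes one step. The second bounds the damage done by reusing a batch.

**Lemma 1** (Proof in Appendix B.1). *For all $t\ge0$,*
$$\mathcal G(x_{t+1})\le\eta+D(s_t+2\delta_t),\qquad F(x_{t+1})-F(x_t)\le\eta+\frac{s_t^2}{L}-\frac{\delta_t^2}{4L}.$$

**Lemma 2** (Proof in Appendix B.2). *Let $j=t\bmod q$. Then $(\mathbb Es_t^2)^{1/2}\le4\omega(2\kappa)^j$, where $(2\kappa)^0=1$ also for $\kappa=\infty$.*

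**Theorem 3** (Proof in Appendix B.3). *Let $0<\sigma D\le\epsilon\le LD^2$. Take $q=\lfloor R\rfloor$, $b=6400$ and $T=\lceil100L^2D^4/\epsilon^2\rceil$. Then Algorithm 1 achieves $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ with $\mathcal O(1+L^2D^4/(\epsilon^2R))$ samples.*

Lemma 2 lets the error grow geometrically within a block. The rest of this section shows that no estimator can improve on the resulting sample count.

### 5.2 The Hard Instance

We first describe the idea. The objective is a chain of $T$ levels, and each level has many *sites*. Each site has many coordinates, called *sheets*. One sheet is true and the others are decoys. A stationary point must put mass on the true sheet at the last level.

The sheets are secretly permuted at every site. A sample identifies the true sheet at most sites of the first level, and it matches the sheets of a site with those of certain sites one level earlier. Each match uses one unit of a counter associated with that sample, and the counter has only $k$ units. Hence $n$ samples can trace the true sheet through at most $nk$ levels. The sites where the counter has run out have weight about $\lambda^{-k}$, and they cause essentially all of the noise.

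**Parameters.** Fix integers $T,k\ge1$ and a real $\lambda\ge2$. Let $K$ be a large integer and $N=K^6$. A number $p=p(K)\in(0,K^{-4}]$ is chosen in Appendix C.3, and $Q=\lceil2Kp^{-T}\rceil$.

**Sites and sheets.** Let $\pi$ be the distribution on $\{0,\dots,k\}$ with $\pi(l)\propto\lambda^{-l}$. We also write $\pi$ for the product distribution on $\Omega=\{0,\dots,k\}^N$.

A site is a pair $u=(t,c)\in[T]\times\Omega$. It has level $t$ and weight $\pi_u=\pi(c)$, and it carries a vector $a_u=(a_{u,0},\dots,a_{u,Q})$. Sheet $0$ is the true sheet. With $|\cdot|$ the standard Euclidean norm, set
$$\|a\|^2=\sum_u\pi_u|a_u|^2.$$
Gradients are taken in this inner product. The space is isometric to a standard Euclidean space.

**Operators.** For $J\subset[N]$ and $g:\Omega\to\mathbb R$, let $\Pi_Jg(c)$ be the mean of $g$ after the coordinates of $c$ in $J$ are redrawn from $\pi$. Let $J$ contain each index independently with probability $K^{-2}$, and put $P=\mathbb E\,\Pi_J$. Each $\Pi_J$ is an orthogonal projection on $L^2(\pi)$. Thus $P$ is a self-adjoint, positive semidefinite Markov operator.

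**Samples.** A sample $\xi=(i,J_1,\dots,J_K,S)$ has independent components:

- the index $i$ is uniform on $[N]$;
- each $J_l$ is distributed as $J$;
- the set $S$ of *active* sheets contains $0$, and contains each other sheet independently with probability $p$.

With $e_i$ the $i$th unit vector, define
$$P_\xi g(c)=\mathbf 1\{c_i<k\}\,\frac1K\sum_{l=1}^K(\Pi_{J_l}g)(c+e_i).$$
Sites with $c_i=k$ are called *cut*. Since $\pi(c)=\lambda\pi(c+e_i)$ when $c_i<k$,
$$P_\xi1\le1,\qquad \mathbb E_\pi P_\xi g\le\lambda\,\mathbb E_\pi g\quad\text{for }g\ge0.\tag{5}$$

Let $g$ be a function on sites and $u=(t,c)$ with $t\ge2$. We write $(Pg)_u$ and $(P_\xi g)_u$ for the operator applied to $g(t-1,\cdot)$ and evaluated at $c$. Both are set to $0$ for $t=1$.

**Shares and forces.** Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Define
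$$\theta_{u,j}=\frac{a_{u,j}^2}{1+|a_u|^2},\qquad m_u=\sum_{j\in S}\theta_{u,j},\qquad \bar m_u=\begin{cases}1,&t=1,\\(Pm)_u,&t\ge2,\end{cases}$$
$$r_u=\chi(8\bar m_u)\big(1-\chi(2m_u-\tfrac12)\big),\qquad w_u=\frac{r_u}{\sqrt{1+\|r\|^2}}.$$
Thus $r_u$ marks a site that has little mass while its predecessors have enough. The force applied there is $w_u$. It satisfies $0\le w_u\le1$ and $\|w\|\le1$, and it treats all active sheets alike.

**Selectors.** The sheet that receives the force is chosen through $P_\xi$. Put $\beta_{u,j}=(P_\xi\theta_{\cdot,j})_u$ and
$$\ell_{u,j}=\begin{cases}\mathbf 1\{j=0,\ c_i<k\},&t=1,\\ \mathbf 1\{j\in S\}\,\chi(64\beta_{u,j}),&t\ge2.\end{cases}$$
Since $\sum_j\beta_{u,j}\le1$, we have $\sum_j\ell_{u,j}\le128$.

**The loss.** Fix a smooth nondecreasing $\varphi$ with $\varphi(z)=z$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$. Let $\iota=1/(10\sqrt T)$ and $\psi(z,w)=w^2\varphi(z/(w+\iota))$. The first and second derivatives of $\varphi(z/(w+\iota))$ are bounded by $C/(w+\iota)$ and $C/(w+\iota)^2$. Hence, on $\mathbb R\times[0,1]$,
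$$|\psi|\le Cw^2,\quad|\nabla\psi|\le Cw,\quad\|\nabla^2\psi\|\le C,\quad|z|+\partial_z\psi\ge w-\iota.\tag{6}$$
The last inequality holds because $\partial_z\psi\ge0$ always, and $\partial_z\psi=w^2/(w+\iota)$ when $|z|\le w$.

For an absolute constant $B$ fixed in Appendix C.4, define
$$W(a)=\sum_u\pi_u\Big[\tfrac12|a_u|^2+2B\,|\min(a_u,0)|^2\Big],$$
$$f(a;\xi)=W(a)-\sum_u\pi_u\Big[Bm_u+\sum_j\ell_{u,j}\,\psi(a_{u,j},w_u)\Big].\tag{7}$$
The minimum is taken coordinatewise. Let $f=\mathbb Ef(\cdot;\xi)$. Let the *ideal objective* $f^\circ$ be (7) with $S=\{0\}$ and $\ell_{u,j}=\mathbf 1\{j=0\}$.

### 5.3 Analysis of the Hard Instance

In the following lemmas, $K$ is sufficiently large in terms of $T,k,\lambda$. The first two show that the losses are smooth and have little noise. Both rest on one fact: at a fixed point, the selectors are very likely to be locally constant wherever the force is nonzero.

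**Lemma 4** (Smoothness, Proof in Appendix C.2). *Every $f(\cdot;\xi)$ is $C\lambda$-smooth, and $\mathbb E\|\nabla f(a;\xi)-\nabla f(\tilde a;\xi)\|^2\le C\|a-\tilde a\|^2$ for all $a,\tilde a$. Moreover, $f(0)-\inf f\le CT$.*

**Lemma 5** (Noise, Proof in Appendix C.3). *For every $a$,*
$$\|\nabla f(a)-\nabla f^\circ(a)\|\le C\lambda^{-k/2},\qquad\mathbb E\exp\big(\lambda^k\|\nabla f(a;\xi)-\nabla f(a)\|^2/C\big)\le e.$$

Next, define $\operatorname{prog}(a)=\sum_c\pi(c)\,\theta_{(T,c),0}$. This is the mass on the true sheet at the last level.

**Lemma 6** (Large Gradients, Proof in Appendix C.4). *If $\operatorname{prog}(a)\le\frac14$, then $\|\nabla f^\circ(a)\|\ge\frac14$. Also, $\langle\nabla f^\circ(a),a\rangle\ge\|a\|^2-C\sqrt T\|a\|$ for every $a$.*

Finally we hide the true sheet. Let $\tau$ be an isometry that permutes the sheets separately at each site, and put $f_\tau(x;\xi)=f(\tau x;\xi)$.

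**Lemma 7** (Hiding, Proof in Appendix C.5). *Let $nk<T$. For every estimator there is a $\tau$ such that, given $n$ samples of $f_\tau$, its output satisfies $\operatorname{prog}(\tau\hat x)\le\frac14$ with probability at least $\frac12$.*

### 5.4 Optimal Sample Complexity

Taking $\lambda=2\kappa$, with $k$ of order $R$ and $T$ of order $L^2D^4/\epsilon^2$, gives the main result.

**Theorem 8** (Proof in Appendix D.1). *Let $\kappa\in[1,\infty]$ and $0<\sigma D\le\epsilon\le LD^2$. With $R$ as in (2) and absolute implied constants,*
$$n_*(\epsilon)=\Theta\Big(1+\frac{L^2D^4}{\epsilon^2R}\Big).$$
*The lower bound holds even if $h=0$, $\mathcal X$ is a Euclidean ball, and the losses satisfy (3).*

**Theorem 9** (Proof in Appendix D.2). *Consider unconstrained problems with $h=0$ that satisfy Assumption 2 on $\mathbb R^d$ and $f(0)-\inf f\le\Delta$. Let $0<\sigma\le\epsilon\le\sqrt{L\Delta}$. The number of samples needed to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ is*
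$$\Theta\Big(1+\frac{L\Delta}{\epsilon^2R'}\Big),\qquad R'=1+\frac{\log(\epsilon/\sigma)}{\log(2\kappa)},$$
*where $R'=1$ if $\kappa=\infty$. The lower bound again holds under (3).*

The table lists the main special cases of Theorem 8, with $A=L^2D^4/\epsilon^2$.

| Smoothness assumption | $\sigma=0$ | $0<\sigma\le\epsilon/D$ |
|---|---|---|
| Average | $1$ | $\Theta(A)$ |
| Mean-squared | $1$ | $\Theta(A)$ |
| Individual | $1$ | $\Theta\big(1+A/\log(2\epsilon/(\sigma D))\big)$ |

**Remark.** ① *The noise-free term.* Under average smoothness, no way of reusing data removes the term $\epsilon^{-2}$ from the sample counts of Yuan (2026). Under individual smoothness, reuse saves only a logarithm when $\sigma$ is polynomially small in $\epsilon$.

② *When the problem becomes deterministic.* Under individual smoothness, $\mathcal O(1)$ samples suffice if and only if $\log(2\epsilon/(\sigma D))=\Omega(L^2D^4/\epsilon^2)$.

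③ *Tails.* Sub-Gaussian noise cannot be replaced by bounded noise in the lower bound. If the noise is almost surely at most $\sigma$ at each point, then by continuity it is at most $\sigma$ uniformly. A minimizer of $f(\cdot;\xi_1)+h$ then has gap at most $\sigma D$.

## 6 Conclusions

We determined the dimension-free sample complexity of nonconvex stationarity whenever the noise is below the target accuracy. It equals the number of steps of deterministic descent divided by a logarithmic reuse factor. That factor is $1$ unless the samples have a common smoothness bound. The passage from stochastic to deterministic optimization is therefore very slow under individual smoothness, and discontinuous under average or mean-squared smoothness.

The results have three limitations. The hard instances have at least exponential dimension, and we do not determine how the complexity depends on the dimension. Algorithm 1 uses the problem parameters and is optimized for samples rather than LMO calls. Finally, we do not characterize the regime $\sigma D>\epsilon$.

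# Appendix

Appendix A proves two facts about the operator $P$. Appendices B, C and D contain the proofs for Sections 5.1, 5.3 and 5.4.

In Appendices A and C, $o(1)$ and $O(\cdot)$ refer to $K\to\infty$ with $T,k,\lambda$ fixed, uniformly over the point $a$. The constant $C$ depends on none of these parameters. We write $|\cdot|_1$ for the $\ell_1$ norm over sheets.

## A Supporting Lemmas

The first lemma says that after smoothing by $P$, a shift in a typical coordinate has little effect.

**Lemma 10.** *Let $\Lambda=K^2/\pi(k)$ and fix $c\in\Omega$. If $g\ge0$ and $c_i<k$, then $Pg(c+e_i)\le\Lambda Pg(c)$. If $0\le g\le1$, then*
$$\sum_{i:\,c_i<k}\big(Pg(c+e_i)-Pg(c)\big)^2\le\Lambda.$$

*Proof.* The kernel of $P$ is the product
$$P(c,c')=\prod_i\big[(1-K^{-2})\mathbf 1\{c'_i=c_i\}+K^{-2}\pi(c'_i)\big].$$
So the ratio $Z_i(c')=P(c+e_i,c')/P(c,c')$ depends only on $c'_i$ and is at most $\Lambda$. This gives the first claim.

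Under $c'\sim P(c,\cdot)$, the variables $Z_i-1$ are independent and centered, with variance at most $\Lambda$. Also $Pg(c+e_i)-Pg(c)=\mathbb E[g(c')(Z_i-1)]$. Bessel's inequality gives the second claim. ∎

The second lemma says that thresholding cannot turn a small set into a large one, however often it is repeated.

**Lemma 11.** *For $U\subset\Omega$ let $\Gamma(U)=\{c:P\mathbf 1_U(c)>\frac34\}$. Suppose $U_0=\emptyset$ and $U_t\subset\Gamma(U_{t-1})\cup M_t$ for $t\in[T]$. Then $\pi(U_T)\le3\sum_t\pi(M_t)$.*

*Proof.* Since $\Gamma$ is monotone, we may enlarge the sets so that $U_t=\Gamma(U_{t-1})\cup M_t$. Define
$$\mathcal E(U)=\tfrac32\pi(U)-\langle\mathbf 1_U,P\mathbf 1_U\rangle_\pi\ \ge\ \tfrac12\pi(U).$$
Since $P$ is positive semidefinite,
$$\mathcal E(U')-\mathcal E(U)\le\langle\tfrac32-2P\mathbf 1_U,\ \mathbf 1_{U'}-\mathbf 1_U\rangle_\pi.$$
The first factor is negative exactly on $\Gamma(U)$, so $\mathcal E(\Gamma(U))\le\mathcal E(U)$. Since $P$ has a nonnegative kernel, $\mathcal E(U\cup M)\le\mathcal E(U)+\frac32\pi(M)$. Therefore $\frac12\pi(U_T)\le\mathcal E(U_T)\le\frac32\sum_t\pi(M_t)$. ∎

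## B Proofs for Section 5.1

### B.1 Proof of Lemma 1

By smoothness, $\|\nabla f(x_{t+1})-g_t-L(x_{t+1}-x_t)\|\le s_t+2\delta_t$. Together with (4), this gives the first claim.

For the second, take $v=x_t$ in (4) and add the quadratic upper bound for $f$:
$$F(x_{t+1})-F(x_t)\le\eta+\frac{s_t\delta_t}{L}-\frac{\delta_t^2}{2L}\le\eta+\frac{s_t^2}{L}-\frac{\delta_t^2}{4L}.\qquad∎$$

### B.2 Proof of Lemma 2

Condition on the history before the current block, and index the block from $0$. The case $j=0$ follows from the variance bound, so assume $\kappa<\infty$.

Let $\operatorname{prox}(z)$ minimize $h(y)+\frac L2\|y-z\|^2$ over $\mathcal X$. This map is nonexpansive. Define
$$y_0=x_0,\qquad y_{j+1}=\operatorname{prox}(y_j-\nabla f(y_j)/L).$$
These points do not depend on the current batch. So the error $\zeta_j$ of the batch gradient at $y_j$ satisfies $\mathbb E\|\zeta_j\|^2\le\omega^2$.

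Let $x^+=\operatorname{prox}(x_j-g_j/L)$. Adding its optimality condition to (4) with $v=x^+$ gives $L\|x_{j+1}-x^+\|^2\le\eta$. Equivalently, $L\|x_{j+1}-x^+\|\le\omega$.

Put $d_j=L\|x_j-y_j\|$. Then $\|g_j-\nabla f(y_j)\|\le\kappa d_j+\|\zeta_j\|$, and hence
$$d_{j+1}\le(1+\kappa)d_j+\|\zeta_j\|+\omega,\qquad s_j\le(1+\kappa)d_j+\|\zeta_j\|.$$
Since $d_0=0$, Minkowski's inequality gives $(\mathbb Ed_j^2)^{1/2}\le2\omega((1+\kappa)^j-1)/\kappa$. Using $1+\kappa\le2\kappa$, we obtain $(\mathbb Es_j^2)^{1/2}\le4\omega(2\kappa)^j$. ∎

### B.3 Proof of Theorem 3

We have $\omega=\sigma/80$ and $(2\kappa)^{q-1}\le\epsilon/(\sigma D)$. Lemma 2 gives $\mathbb Es_t^2\le\epsilon^2/(400D^2)$. Also $\eta\le\epsilon^2/(6400LD^2)\le\epsilon/6400$.

Smoothness implies $F(x)-\min F\le\mathcal G(x)+LD^2/2$. By Lemma 1 and $\delta_0\le LD$, we get $\mathbb EF(x_1)-\min F\le3LD^2$. Summing the descent inequality over $t=1,\dots,T$ yields
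$$\frac{D^2}{T}\sum_{t=1}^T\mathbb E\delta_t^2\le\frac{12L^2D^4}{T}+\frac{\epsilon^2}{100}+\frac{\epsilon^2}{1600}\le0.16\,\epsilon^2.$$
The gap inequality now gives $\mathbb E\,\mathcal G(\hat x)\le\epsilon/6400+\epsilon/20+0.8\epsilon\le\epsilon$. The algorithm draws $b\lceil(T+1)/q\rceil$ samples, and $q\ge R/2$. ∎

## C Proofs for Section 5.3

### C.1 Two Preliminary Estimates

Fix a point $a$ and a direction $v$, and put $V_u=|v_u|^2$. Primes denote derivatives at $a$ along $v$.

**Lemma 12.** *For every sample,*
$$(m'_u)^2+|m''_u|\le CV_u,\qquad|\ell'_u|_1^2+|\ell''_u|_1\le C(P_\xi V)_u,$$
$$\|w'\|^2+\sum_u\pi_uw_u|w''_u|\le C\|v\|^2,\qquad(w'_u)^2\le C\big(V_u+(PV)_u+\|v\|^2\big).$$

*Proof.* The shares $\theta_{u,j}$ are the squared coordinates of $a_u/\sqrt{1+|a_u|^2}$. This map has norm at most $1$, is $1$-Lipschitz, and has second derivative bounded by $C$. Cauchy-Schwarz gives $|\theta'_u|_1^2+|\theta''_u|_1\le CV_u$, which proves the bound on $m$.

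By Jensen's inequality and (5), $|\beta'_u|_1^2+|\beta''_u|_1\le C(P_\xi V)_u$. This proves the bound on $\ell$. In the same way, $(r'_u)^2+|r''_u|\le C(V_u+(PV)_u)$. Since $P$ preserves $\pi$,
$$\|r'\|^2+\sum_u\pi_u|r''_u|\le C\|v\|^2.$$

Let $\nu=\sqrt{1+\|r\|^2}$. As $0\le r_u\le1$, we have $|\nu'|\le\|r'\|$ and $|\nu''|\le\|r'\|^2+\sum_u\pi_u|r''_u|$. Differentiating $r=\nu w$ gives
$$w'=\frac{r'-\nu'w}{\nu},\qquad w''=\frac{r''-2\nu'w'-\nu''w}{\nu}.$$
The bounds on $w$ follow from $\nu\ge1$, $w_u\le1$ and $\|w\|\le1$. ∎

Call a site $u=(t,c)$ *irregular* if $t\ge2$, $u$ is not cut, and
$$\sum_{j\in S\setminus\{0\}}\beta_{u,j}\ge\frac1{200}\qquad\text{or}\qquad|\beta_{u,0}-\bar m_u|\ge\frac1{50}.\tag{8}$$

**Lemma 13.** *(a) If $u$ is neither cut nor irregular, then on a neighborhood of $a$ either $w_u\equiv0$, or $\ell_{u,j}\equiv\mathbf 1\{j=0\}$ for all $j$.*

*(b) There is $\gamma=O(K^{-4})$ such that, for every site,*
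$$\Pr(u\text{ irregular})\le\gamma,\qquad\mathbb E\big[\mathbf 1\{u\text{ irregular}\}(P_\xi V)_u\big]\le\gamma\Lambda\,(PV)_u.$$
*In particular, $\gamma\Lambda=o(1)$.*

*Proof.* Both parts are immediate for $t=1$, so let $t\ge2$.

(a) If $\bar m_u<\frac1{16}$, then $w_u$ vanishes near $a$. Otherwise $\beta_{u,0}>\frac1{16}-\frac1{50}>\frac1{64}$, and every active decoy has $\beta_{u,j}<\frac1{128}$. These strict inequalities persist near $a$.

(b) Fix $l\in[K]$, and let $\beta^{(l)}$ be $\beta$ with the $l$th summand of $P_\xi$ removed. Then $|\beta_u-\beta_u^{(l)}|_1\le1/K$. Let $E_l$ be the event that $c_i<k$ and that (8) holds for $\beta^{(l)}$ with both thresholds halved. For $K\ge400$, irregularity implies $E_l$. The event $E_l$ does not involve $J_l$.

Write $g=\theta_{(t-1,\cdot),0}$. Three facts control $E_l$.

- The nonnegative variables $\sum_{j\in S\setminus\{0\}}\beta^{(l)}_{u,j}$ and $\bar m_u-Pg(c)$ have mean at most $p$.
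- By Lemma 10, $\mathbb E[\mathbf 1\{c_i<k\}(Pg(c+e_i)-Pg(c))^2]\le\Lambda/N$.
- Given $i$ with $c_i<k$, the variable $K\beta^{(l)}_{u,0}$ is a sum of $K-1$ independent variables in $[0,1]$, each with mean $Pg(c+e_i)$.

Markov's and Hoeffding's inequalities give
$$\Pr(E_l)\le\gamma:=C\big(p+\Lambda/N+e^{-K/C}\big)=O(K^{-4}).$$
Integrating out $J_l$ and applying Lemma 10 again, with $V_{t-1}=V_{(t-1,\cdot)}$,
$$\mathbb E\big[\mathbf 1_{E_l}\,\Pi_{J_l}V_{t-1}(c+e_i)\big]=\mathbb E\big[\mathbf 1_{E_l}\,PV_{t-1}(c+e_i)\big]\le\gamma\Lambda(PV)_u.$$
Averaging over $l$ completes the proof. ∎

### C.2 Proof of Lemma 4

The function $W$ is $(1+4B)$-smooth, and $W-f(\cdot;\xi)$ is infinitely differentiable. Write $\psi_{u,j}=\psi(a_{u,j},w_u)$. The Hessian of $W-f(\cdot;\xi)$ at $a$ is $H_1+H_2$, where
$$H_1[v,v]=\sum_u\pi_u\Big(Bm''_u+\sum_j\ell_{u,j}\psi''_{u,j}\Big),\qquad H_2[v,v]=\sum_u\pi_u\sum_j\big(2\ell'_{u,j}\psi'_{u,j}+\ell''_{u,j}\psi_{u,j}\big).$$
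By (6),
$$|\psi'_{u,j}|\le Cw_u(|v_u|+|w'_u|),\qquad|\psi''_{u,j}|\le C\big(V_u+(w'_u)^2+w_u|w''_u|\big).\tag{9}$$
Since $\sum_j\ell_{u,j}\le128$, Lemma 12 gives $\|H_1\|\le C$.

Only irregular sites contribute to $H_2$. At cut sites the selectors vanish identically, and Lemma 13(a) covers the other sites that are not irregular. Hence $|H_2[v,v]|\le C\mathcal Q(v)$, where
$$\mathcal Q(v)=\sum_{u\text{ irregular}}\pi_u\big(V_u+(w'_u)^2+(P_\xi V)_u\big)$$
is a positive semidefinite quadratic form. By (5) and Lemma 12, $\mathcal Q(v)\le C\lambda\|v\|^2$. Thus every loss is $C\lambda$-smooth.

The pointwise bound on $(w'_u)^2$ in Lemma 12 does not depend on the sample. Lemma 13(b) therefore gives
$$\mathbb E\,\mathcal Q(v)\le C\gamma(T+\Lambda)\|v\|^2=o(1)\|v\|^2.$$
By polarization, $|H_2[v,\tilde v]|\le C\sqrt{\mathcal Q(v)\mathcal Q(\tilde v)}$, so $\|H_2v\|^2\le C\lambda\mathcal Q(v)$. For large $K$ it follows that $\mathbb E\|(H_1+H_2)v\|^2\le C\|v\|^2$ at every $a$. Integrating along a segment proves mean-squared smoothness.

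Finally, $f(0;\xi)=0$ and $W\ge0$. The bracket in (7) is bounded by $C$, and the sites have total weight $T$. Hence $f(0)-\inf f\le CT$. ∎

### C.3 Proof of Lemma 5

Let $f^S$ be (7) with the actual set $S$ and the ideal selectors $\mathbf 1\{j=0\}$. By Lemma 13(a), only cut and irregular sites contribute to $\nabla f(a;\xi)-\nabla f^S(a)$. We bound these two contributions, and then compare $f^S$ with $f^\circ$.

**Cut sites.** They contribute the gradient of $\sum_{u\text{ cut}}\pi_u\psi_{u,0}$. By (9), Lemma 12 and Cauchy-Schwarz, its squared norm is at most $C\sum_{u\text{ cut}}\pi_uw_u^2$. Put $g(c)=\sum_tw_{(t,c)}^2\le T$. Then
$$\sum_{u\text{ cut}}\pi_uw_u^2=\pi(k)\|w\|^2+X_i,\qquad X_i=\big\langle g,\ \mathbf 1\{c_i=k\}-\pi(k)\big\rangle_\pi.$$
The first term is at most $\lambda^{-k}$. The function $g$ depends on the sample only through $S$. The functions $\mathbf 1\{c_i=k\}-\pi(k)$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\mathbb EX_i^2\le T^2/N=o(1)$.

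**Irregular sites.** At such a site, the derivative of $\psi_{u,0}-\sum_j\ell_{u,j}\psi_{u,j}$ is at most $C(|v_u|+|w'_u|+|\ell'_u|_1)$ in absolute value. By Lemma 12 and (5), the total contribution has squared norm at most $C\lambda\sum_{u\text{ irregular}}\pi_u$. Its expectation is at most $C\lambda T\gamma=o(1)$.

**Active decoys.** Put $z_u=a_{u,0}$ and $\Psi(m,z)=\sum_u\pi_u\psi(z_u,w_u(m))$. Then
$$f^S(a)=W(a)-B\sum_u\pi_um_u-\Psi(m,z).\tag{10}$$
The same formula with $m_u=\theta_{u,0}$ gives $f^\circ$. The function $\Psi$ has bounded first and second derivatives, and it does not depend on $p$ or $Q$.

The difference $d_u=m_u-\theta_{u,0}$ lies in $[0,1]$ and has mean at most $p$. It is the squared norm of a $1$-Lipschitz map of $a_u$, so $|d'_u|\le2\sqrt{d_u}\,|v_u|$. The chain rule gives
$$\mathbb E\|\nabla f^S(a)-\nabla f^\circ(a)\|^2\le C_K\,p,$$
where $C_K$ depends only on $T,k,\lambda,K$. We now fix $p=\min\{K^{-4},1/(KC_K)\}$, so that this is $o(1)$.

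**Conclusion.** The three bounds give an absolute constant $C_2$ such that
$$\|\nabla f(a;\xi)-\nabla f^\circ(a)\|\le C_2\lambda^{-k/2}+Y,\qquad Y\ge0,\quad\mathbb EY^2=o(1).$$
Taking expectations proves the first claim for large $K$, with constant $2C_2$. Consequently, $\|\nabla f(a;\xi)-\nabla f(a)\|\le4C_2\lambda^{-k/2}$ with probability $1-o(1)$.

Lemma 12, (5) and (9) also give $\|\nabla f(a;\xi)-\nabla W(a)\|\le C\sqrt{\lambda T}$ for every sample. So the noise is bounded independently of $K$. Therefore, for large $K$,
$$\mathbb E\exp\Big(\frac{\lambda^k\|\nabla f(a;\xi)-\nabla f(a)\|^2}{32C_2^2}\Big)\le e^{1/2}+o(1)\le e.\qquad∎$$

### C.4 Proof of Lemma 6

Throughout this proof, $S=\{0\}$ and we use (10).

**Step 1: the gradient.** With $\nu=\sqrt{1+\|r\|^2}$, we have
$$\Big|\frac{\partial\Psi}{\partial w_u}\Big|\le C\pi_uw_u,\qquad\frac{\partial w_{\tilde u}}{\partial r_u}=\frac{\mathbf 1\{\tilde u=u\}-\pi_uw_uw_{\tilde u}}{\nu}.$$
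Since $\|w\|\le1$, this gives $|\partial\Psi/\partial r_u|\le C\pi_u$. Since $P$ preserves $\pi$, it follows that $|\partial\Psi/\partial m_u|\le C_1\pi_u$. The constant $C_1$ depends only on $\chi$ and $\varphi$.

Fix $B=\max\{64,2C_1\}$. Then $B_u:=B+\pi_u^{-1}\partial\Psi/\partial m_u$ lies in $[B/2,3B/2]$. Write $G=\nabla f^\circ(a)$, $z=a_{u,0}$ and $y=|a_u|^2-z^2$. Direct differentiation gives
$$G_{u,j}=a_{u,j}+4B\min(a_{u,j},0)+\frac{2B_uz^2}{(1+|a_u|^2)^2}\,a_{u,j}\qquad(j\ne0),$$
$$G_{u,0}=z+4B\min(z,0)-\vartheta_uz-\partial_z\psi(z,w_u),\qquad\vartheta_u=\frac{2B_u(1+y)}{(1+|a_u|^2)^2}.$$
These formulas show that $|G_u-(\nabla W)_u|\le C$ at every site. Since $\langle\nabla W(a),a\rangle\ge\|a\|^2$, the second claim of the lemma follows.

**Step 2: the force is never cancelled.** We claim that $|G_u|\ge w_u-\iota$ at every site. This is clear if $|G_u|>1$ or $w_u=0$, so assume neither holds.

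The first formula gives $|G_{u,j}|\ge|a_{u,j}|$ for $j\ne0$, so $y\le1$. From $w_u>0$ we get $m_u<\frac34$, that is, $1+|a_u|^2<4(1+y)$. Hence $2\le B/32\le\vartheta_u\le3B$. For either sign of $z$, this implies
$$z+4B\min(z,0)-\vartheta_uz\le-|z|.$$
By (6), $G_{u,0}\le-|z|-\partial_z\psi\le-(w_u-\iota)$, as claimed. Thus
$$\|G\|\ge\|w\|-\iota\sqrt T=\|w\|-\tfrac1{10}.$$

**Step 3: the force is large.** Let $U_0=\emptyset$, $U_t=\{c:m_{(t,c)}\le\frac12\}$ and $M_t=\{c:r_{(t,c)}=1\}$. If $c\in U_t\setminus\Gamma(U_{t-1})$, then $\bar m_{(t,c)}\ge\frac18$, and so $c\in M_t$. Lemma 11 gives $\pi(U_T)\le3\|r\|^2$.

If $\operatorname{prog}(a)\le\frac14$, Markov's inequality gives $\pi(U_T)\ge\frac12$. Then $\|r\|^2\ge\frac16$ and $\|w\|^2\ge\frac17$. By Step 2, $\|G\|\ge7^{-1/2}-\frac1{10}>\frac14$. ∎

### C.5 Proof of Lemma 7

Draw $\tau$ uniformly at random, independently of the samples $\xi_1,\dots,\xi_n$. Let $I\subset[N]$ be the set of their indices $i$. Let $S_*$ be the set of sheets active in all of them. Call the samples *good* if $|S_*|\ge K$ and no set $J_l$ of any sample meets $I$.

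The variable $|S_*|-1$ is binomial with mean $Qp^n\ge2K$. Chebyshev's inequality and a union bound show that the samples are good with probability at least $1-(2+n^2)/K$. Fix good samples and the internal randomness of the estimator.

**The conservation law.** Define the set of hidden sites
$$\mathcal H=\Big\{(t,c):\ \sum_{i\in I}(k-c_i)<t\Big\}.$$
It has three properties.

1. It contains all of level $T$, because $nk<T$.
2. Its sites at level $1$ are cut in every one of the $n$ samples.
3. Suppose that, in one of the samples, the selectors at $(t,c)$ depend on the site $(t-1,c')$. Then $c'$ agrees with $c+e_i$ on $I$, where $i\in I$ is the index of that sample. Both sides of the inequality defining $\mathcal H$ drop by one. So the two sites are either both in $\mathcal H$ or both outside it.

**A symmetry of the data.** For $j\in S_*$, let $\varsigma_j$ exchange sheets $0$ and $j$ at every site of $\mathcal H$. We claim that $f(\varsigma_ja;\xi)=f(a;\xi)$ for all $a$ and for each of the $n$ samples.

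Both sheets are active, so $W$, $m$ and $w$ are unchanged. It remains to check the sums $\sum_{j'}\ell_{u,j'}\psi(a_{u,j'},w_u)$.

- Outside $\mathcal H$, neither the coordinates nor the selectors change, by property 3.
- At a site of $\mathcal H$ with $t\ge2$, both are permuted by the same transposition, again by property 3.
- At a site of $\mathcal H$ with $t=1$, the selectors vanish, by property 2.

This proves the claim.

**Averaging.** The maps $\tau$ and $\varsigma_j\tau$ have the same distribution. They produce the same $n$ functions, and hence the same output $\hat x$. By property 1,
$$\mathbb E_\tau\operatorname{prog}(\tau\hat x)=\mathbb E_\tau\operatorname{prog}(\varsigma_j\tau\hat x)=\mathbb E_\tau\sum_c\pi(c)\,\theta_{(T,c),j}(\tau\hat x).$$
The shares at a site sum to at most $1$. Averaging over $j\in S_*$ therefore gives $\mathbb E_\tau\operatorname{prog}(\tau\hat x)\le1/K$.

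Overall, $\Pr(\operatorname{prog}(\tau\hat x)>\frac14)\le(T^2+6)/K$, which is at most $\frac12$ for large $K$. The same bound then holds for some fixed $\tau$. ∎

## D Proofs for Section 5.4

### D.1 Proof of Theorem 8

The upper bound is Theorem 3. For the lower bound we may assume $\kappa<\infty$. Indeed, the class with $\kappa=\infty$ contains the class with $\kappa=\epsilon/(\sigma D)$, for which $R\le2$.

**The unscaled family.** Take $\lambda=2\kappa$. By Lemmas 4–7, there is an absolute constant $C_0$ such that the following hold whenever $\lambda^k\ge C_0$ and $K$ is large.

1. Each loss $f_\tau(\cdot;\xi)$ is $C_0\lambda$-smooth, and the mean-squared smoothness constant is at most $C_0$.
2. The noise satisfies the sub-Gaussian bound in (3) with $\sigma^2$ replaced by $C_0\lambda^{-k}$.
3. We have $f_\tau(0)-\inf f_\tau\le C_0T$, and $\langle\nabla f_\tau(x),x\rangle\ge0$ whenever $\|x\|\ge C_0\sqrt T$.
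4. If $nk<T$, every estimator has $\mathbb E\|\nabla f_\tau(\hat x)\|\ge\frac1{16}$ for some $\tau$.

For items 3 and 4 we use that $\lambda^k\ge C_0$ makes $\|\nabla f-\nabla f^\circ\|\le\frac18$ in Lemma 5.

**Scaling.** For $\mu>0$, put $\alpha=L\mu/(2C_0)$ and
$$\tilde f(x;\xi)=\alpha\mu\,f_\tau(x/\mu;\xi).$$
Gradients are multiplied by $\alpha$. Each loss is $\kappa L$-smooth, and the mean-squared smoothness constant is at most $L/2$. Let $k$ be the least positive integer with
$$(2\kappa)^k\ge C_0\max\{1,\alpha^2/\sigma^2\}.\tag{11}$$
Then Assumption 2 and (3) hold on the whole space.

**The gap.** Let $T=\lfloor(LD^2/(1024C_0^2\epsilon))^2\rfloor$. If $T=0$, the lower bound follows from $n_*\ge1$. Otherwise take $\mu=D/(4C_0\sqrt T)$ and $h=0$. Let $\mathcal X$ be the ball of radius $D/2$ about the origin. Then
$$\alpha=\frac{LD}{8C_0^2\sqrt T}\in\Big[\frac{128\epsilon}{D},\ \frac{256\epsilon}{D}\Big],$$
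so (11) gives $k\le CR$. For $x\in\mathcal X$,
$$\mathcal G(x)=\langle\nabla\tilde f(x),x\rangle+\tfrac D2\|\nabla\tilde f(x)\|\ge\tfrac D4\|\nabla\tilde f(x)\|.$$
The inequality follows from Cauchy-Schwarz if $\|x\|\le D/4$, and from item 3 otherwise.

If $n<T/k$, item 4 gives an instance with $\mathbb E\,\mathcal G(\hat x)\ge\alpha D/64\ge2\epsilon$. Hence
$$n_*(\epsilon)\ge\max\{1,T/k\}=\Omega\Big(1+\frac{L^2D^4}{\epsilon^2R}\Big).\qquad∎$$

### D.2 Proof of Theorem 9

**Upper bound.** Run Algorithm 1 from $x_0=0$ with the exact step $x_{t+1}=x_t-g_t/L$, block length $q=\lfloor R'\rfloor$ and $b=6400$. Lemma 2 does not use compactness, so $\mathbb Es_t^2\le\epsilon^2/400$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L}+\frac{s_t^2}{2L}.$$
Take $T=\lceil4L\Delta/\epsilon^2\rceil$ and return a uniformly chosen point among $x_0,\dots,x_{T-1}$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. This uses $\mathcal O(1+L\Delta/(\epsilon^2R'))$ samples.

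**Lower bound.** As in Appendix D.1, we may assume $\kappa<\infty$. Use the same scaling with
$$\alpha=32\epsilon,\qquad\mu=\frac{2C_0\alpha}{L},\qquad T=\Big\lfloor\frac{\Delta}{C_0\alpha\mu}\Big\rfloor.$$
The case $T=0$ is trivial. Otherwise $T=\Omega(L\Delta/\epsilon^2)$, item 3 gives $\tilde f(0)-\inf\tilde f\le\Delta$, and (11) gives $k\le CR'$. By item 4, every estimator with $n<T/k$ has $\mathbb E\|\nabla\tilde f(\hat x)\|\ge\alpha/16=2\epsilon$ on some instance. ∎
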